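# Coverable Alone, Not Always Together: Local Completeness at Several Preconditions and the Ascending Chain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpenter and Giacobazzi showed that the programs that are locally complete at one precondition, in a decidable and continuous abstract domain, can be enumerated up to extensional equivalence: they have a computably enumerable (c.e.) covering. We ask whether this survives a second precondition. We consider effective domains, meaning that abstraction is continuous and computable on finite sets, and that all abstract properties are decidable. For these domains, c.e. coverings exist for all pairs of decidable preconditions if and only if the ascending chain condition holds. For instance, the programs that are interval-complete at both the even and the odd integers have no covering enumerable even with a halting oracle. We determine exactly which pairs of decidable preconditions admit a c.e. covering and, for integer intervals, which finite families do. Global completeness has no c.e. covering for intervals, octagons, constants or affine equalities over the integers, but has one for congruences in one variable. By contrast, global incompleteness and incompleteness at a decidable precondition have c.e. coverings in every effective domain.

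**Keywords:** Abstract interpretation · completeness · ascending chain condition · computability theory

## 1 Introduction

A semantic property of programs may be impossible to recognize and still possible to guarantee by construction. It is enough to have an effective list of programs that all have the property and that together compute every function having it. Such a list is a *c.e. covering*. It can be read as a programming language that enforces the property with no further loss of expressive power.

In abstract interpretation [3], a natural property to enforce is completeness. A program is *locally complete* at a precondition $I$, for an abstract domain $A$, if abstracting $I$ before running the program does not change the abstraction of the result [1]. It is *globally complete* if this holds at every precondition [6]. Carpenter and Giacobazzi [2] proved that the class $\mathbb C(A,I)$ of locally complete programs is not c.e., outside trivial cases. They also proved that it has a c.e. covering when $A$ is decidable and continuous. Their transformation withholds each output until the outputs produced from $I$ justify it.

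### 1.1 The problem

A procedure is usually called in more than one context. Accordingly, [2] also defines the class $\mathbb C(A,S)$ of programs that are complete at every member of a family $S$ of preconditions. Its covering theorem, however, treats a single precondition. Can completeness be enforced by construction at two preconditions at once?

Applying the transformation twice need not work, because an output withheld for the second precondition may be the justification needed for the first. Moreover, an output from $I$ may be justified only by an output from $J$, which is justified only by another output from $I$, and so on forever. We show that this regress obstructs every c.e. covering, however constructed, and we identify the domains in which it can occur.

### 1.2 Main contribution

All results concern effective domains (Definition 1). The main one is Theorem 11, which states that the following are equivalent:

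- $A$ satisfies the ascending chain condition (ACC);
- $\mathbb C(A,S)$ has a c.e. covering for every finite family $S$ of c.e. preconditions;
- $\mathbb C(A,\{I,J\})$ has a c.e. covering for all decidable $I$ and $J$.

Thus the condition that makes abstract iteration terminate without widening also governs whether completeness guarantees can always be combined.

The proof rests on Theorem 7. For finitely many decidable preconditions, a c.e. covering exists exactly when every complete partial computable function is the union of its finite complete subfunctions. In that case one canonical transformation provides a covering. Otherwise there is not even a $\Sigma^0_2$ covering. When the preconditions are infinite, we determine exactly which oracles can enumerate one.

We make this criterion explicit for two decidable preconditions in any effective domain (Theorem 12), and for finitely many in the domain of integer intervals (Theorem 13). We then settle the global case for several standard domains (Theorem 16 and Proposition 17).

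Finally, we characterize the c.e. preconditions at which *incompleteness* has a c.e. covering (Theorem 18). For intervals, the asymmetry suggested in [2] is reversed, both globally and at the pair of even and odd integers: the incomplete programs can be covered and the complete ones cannot.

### 1.3 Related works

The closest work is [2], whose transformation is the one-precondition case of the kernel defined in Section 3. That paper also argues informally that incompleteness cannot be covered in general. Theorem 18 confirms that there are such cases and shows that all of them involve undecidable preconditions. Global completeness classes were introduced in [4], where they are shown not to be c.e. for non-trivial domains. This does not decide whether they have c.e. coverings. The transformations of [5] achieve global completeness by modifying semantic functions, without requiring effectiveness on code.

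Enumerability up to equivalence is a classical subject. Landweber and Robertson [10] showed that abstract complexity classes need not be enumerable in this sense, although their complements are. Menzel and Sperschneider [12] showed that a family of finite initial segments must be dense if adding it to the total computable functions gives an enumerable class. Van Leeuwen [11] gives a diagonalization criterion for classes of functions with infinite domains. Theorem 7 belongs to this tradition, and its statement resembles the Rice–Shapiro theorem. Its oracle bounds adapt familiar arguments about listing the total computable functions (see [8]).

Lemma 9 is related to the structure theory of closure systems without infinite independent sets [13, 7]. We need a computable witness, and obtain it by a direct Baire category argument.

## 2 Preliminaries

### 2.1 Sets and functions

The set $\mathbb D$ of states comes with an effective bijection to $\omega$. The words *least* and *increasing*, applied to states, refer to this bijection. Inequalities between integers have their usual meaning.

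Partial functions on $\mathbb D$ are identified with their graphs, so $g\subseteq f$ means that $f$ extends $g$. We write $f(Z)=\{f(x)\mid x\in Z\cap\operatorname{dom} f\}$ for the image of $Z$, and $f|_Z$ for the restriction to $Z$. The letters $\sigma,\tau$ denote finite functions.

### 2.2 Basic recursion theory

We refer to [14] for background. Fix an acceptable programming system $(\varphi_e)$ with domains $W_e$. Let $\varphi_{e,t}$ and $W_{e,t}$ be the usual finite approximations, empty at $t=0$. A procedure enumerating the graph of a partial function can be effectively converted into a program for it.

Let $K$ be the halting set, $K'$ its Turing jump, and $\oplus$ the join of oracles. A set is $\Sigma^0_2$ if and only if it is $K$-c.e. The set $\mathrm{Inf}=\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete and Turing equivalent to $K'$.

A *covering* of a set $\mathcal C$ of programs is a subset $\mathcal P\subseteq\mathcal C$ such that $\{\varphi_p\mid p\in\mathcal P\}=\{\varphi_e\mid e\in\mathcal C\}$. We call $\mathcal C$ *coverable* if it has a c.e. covering.

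Put $s_e(0)=0$. For $k\ge1$, let $s_e(k)$ be the $k$-th stage $t\geq 1$ with $W_{e,t}\ne W_{e,t-1}$, if there is one. The partial function $s_e$ is strictly increasing. It is total if $e\in\mathrm{Inf}$ and finite otherwise. The relation $s_e(k)=t$ is decidable in $(e,k,t)$.

### 2.3 Abstract interpretation

**Abstract domains.** We identify an abstract domain $A$ with the family of closed sets of a monotone, extensive and idempotent operator $\rho$ on $\wp(\mathbb D)$. It satisfies ACC if it has no infinite strictly ascending sequence of closed sets.

**Definition 1.** The domain $A$ is *effective* if:

- (E1) $\rho(Z)=\bigcup\{\rho(F)\mid F\subseteq Z\text{ finite}\}$ for all $Z\subseteq\mathbb D$;
- (E2) the relation $x\in\rho(F)$ is decidable, for finite $F$ given as a list;
- (E3) every closed set is decidable.

Condition (E1) is continuity. Condition (E2) is implicit in the algorithms of [2], which evaluate $\rho$ on finite sets. Condition (E3) requires no uniformity. It is stronger than decidability in [2], which concerns only closures of c.e. sets. We use the extra strength only in Lemma 9 and the results that depend on it.

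The following standard domains are effective:

- boxes $\mathsf{Box}_n$ and octagons $\mathsf{Oct}_n$ on $\mathbb Z^n$, including the intervals $\mathsf{Int}=\mathsf{Box}_1$;
- constants $\mathsf{Const}_n$, whose non-empty elements are products of singletons and copies of $\mathbb Z$;
- affine equalities $\mathsf{Aff}_n$, where $\rho(Z)$ consists of the integer points of the affine hull of $Z$;
- congruences $\mathsf{Cong}$ on $\mathbb Z$, consisting of $\varnothing$ and the classes $a+m\mathbb Z$ with $m\ge0$;
- every finite domain of decidable sets.

Boxes and octagons fail ACC, and the others satisfy it. From now on, $A$ is always effective.

**Completeness.** We call the states in $\partial I=\rho(I)\setminus I$ *spurious* for $I$.

**Definition 2.** A partial function $f$ is *complete at* $I$ if $\rho(f(\rho(I)))=\rho(f(I))$, or equivalently if
$$f(\partial I)\subseteq\rho(f(I)).$$
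It is *$S$-complete* if it is complete at every $I\in S$, and *globally complete* if it is complete at every c.e. set. The corresponding classes of programs are $\mathbb C(A,I)$, $\mathbb C(A,S)$ and $\mathbb C(A)$.

These are the classes of [2], with preconditions written as sets instead of indices.

**Lemma 3.** *Let $f$ be a partial function.*

1. *Every union of $S$-complete subfunctions of $f$ is $S$-complete.*
2. *If $f$ is complete at $I$ and $\sigma\subseteq f$, there is a finite $\tau\subseteq f|_I$ with $\sigma(\partial I)\subseteq\rho(\tau(I))$. We call $\tau$ an $I$-support of $\sigma$.*
3. *If $f$ is complete at every finite set, it is complete at every set.*

*Proof.* (1) If $g=\bigcup_j g_j$ and each $g_j$ is complete at $I$, then $g_j(\partial I)\subseteq\rho(g_j(I))\subseteq\rho(g(I))$ for all $j$.

(2) Apply (E1) to each of the finitely many elements of $\sigma(\partial I)\subseteq\rho(f(I))$.

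(3) If $x\in\rho(Z)\cap\operatorname{dom}f$, then $x\in\rho(F)$ for some finite $F\subseteq Z$. Hence $f(x)\in\rho(f(F))\subseteq\rho(f(Z))$. Q.E.D.

## 3 Computable coverings and finite approximations

We first reduce the existence of a c.e. covering to a property of finite subfunctions.

**Definition 4.** The *kernel* $\ker_S f$ is the union of all finite $S$-complete subfunctions of $f$. The family $S$ is *finitary* if $\ker_S f=f$ for every $S$-complete partial computable $f$.

For $S=\{I\}$, a pair $(x,y)\in f$ lies in the kernel exactly when $x\notin\rho(I)$ or $y\in\rho(f(I))$. So the kernel is the function constructed in [2, Sect. 5.1], and a single precondition is always finitary.

*Example 5.* In $\mathsf{Int}$, let $S=\{2\mathbb Z,2\mathbb Z+1\}$. Both preconditions have abstraction $\mathbb Z$, and the identity is $S$-complete. Consider a non-empty finite restriction of the identity. Its largest value is produced from one parity class and exceeds all values produced from the other. The restriction is therefore not $S$-complete, and the kernel of the identity is empty.

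All our lower bounds for completeness classes come from the next lemma.

**Lemma 6.** *Let $\mathcal C$ be a set of programs. Let $(f_e)$ be partial functions extending a finite function $\sigma$, such that $f_e(x)=y$ is decidable in $(e,x,y)$. Suppose that:*

- *if $e\in\mathrm{Inf}$, some program in $\mathcal C$ computes $f_e$;*
- *if $e\notin\mathrm{Inf}$, no $p\in\mathcal C$ satisfies $\sigma\subseteq\varphi_p\subseteq f_e$.*

*If $\mathcal C$ has an $X$-c.e. covering, then $K'\le_T X\oplus K$. In particular, $\mathcal C$ has no $\Sigma^0_2$ covering.*

*Proof.* For any covering $\mathcal P$,
$$e\in\mathrm{Inf}\iff\exists p\in\mathcal P.\ \sigma\subseteq\varphi_p\subseteq f_e .$$
The first inclusion is $\Sigma^0_1$. The second is $\Pi^0_1$, because the graphs of the $f_e$ are uniformly decidable. Hence $K$ decides both. If $\mathcal P$ is $X$-c.e., then $\mathrm{Inf}$ is c.e. in $X\oplus K$. Its complement is $K$-c.e., so $\mathrm{Inf}\le_T X\oplus K$. For the last assertion, take $X=K$. Q.E.D.

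For a finite family $S$, a *cell* is an atom of the Boolean algebra generated by the sets $I$ and $\rho(I)$ with $I\in S$. There are finitely many cells, and they are decidable if the members of $S$ are. Whether $f$ is $S$-complete depends only on the images $f(C)$ of the cells. We can therefore move arguments within a cell, and use their positions to record running times.

**Theorem 7.** *Let $A$ be effective and let $S$ be a finite family of c.e. sets.*

1. *If $S$ is finitary, then $\mathbb C(A,S)$ is coverable.*
2. *Suppose the members of $S$ are decidable and $S$ is not finitary. If $\mathbb C(A,S)$ has an $X$-c.e. covering, then $K'\le_T X\oplus K$. In particular, it has no $\Sigma^0_2$ covering.*
3. *If the members of $S$ are infinite and $K'\le_T X\oplus K$, then $\mathbb C(A,S)$ has an $X$-c.e. covering.*

*Proof.* (1) A finite $\tau$ is complete at $I$ if and only if $\tau(\rho(I))\subseteq\rho(\tau(I))$. The finite set on the left is computable from $\tau$, since $\rho(I)$ is a fixed decidable set. Membership in the set on the right is c.e., by (E1) and (E2). Hence the finite $S$-complete functions form a c.e. set.

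We can therefore enumerate $\ker_S\varphi_e$ uniformly in $e$. This gives a total computable $\kappa$ with $\varphi_{\kappa(e)}=\ker_S\varphi_e$. By Lemma 3(1), the range of $\kappa$ lies in $\mathbb C(A,S)$. It is a covering because $S$ is finitary.

(2) Choose an $S$-complete partial computable $f\ne\ker_S f$. It is necessarily infinite. Let $\sigma\subseteq f$ consist of one pair outside $\ker_S f$, together with the restriction of $f$ to the finite cells. Then no finite function between $\sigma$ and $f$ is $S$-complete.

Enumerate $f\setminus\sigma$ effectively and without repetition as $(x_k,y_k)_{k\in\omega}$. The cell $C_k$ containing $x_k$ is infinite. Run through all pairs $(k,t)\in\omega^2$ in an effective order, and let $\pi(k,t)$ be the least state of $C_k\setminus\operatorname{dom}\sigma$ that comes after all states chosen before. Then $\pi$ is a computable injection with decidable range. Define
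$$f_e=\sigma\cup\{(\pi(k,s_e(k)),\,y_k)\mid k\in\operatorname{dom}s_e\}.$$
These functions have uniformly decidable graphs.

If $e\in\mathrm{Inf}$, then $f_e$ and $f$ have the same image on every cell, so $f_e$ is $S$-complete. If $e\notin\mathrm{Inf}$, every $g$ with $\sigma\subseteq g\subseteq f_e$ has the form
$$g=\sigma\cup\{(\pi(k,s_e(k)),y_k)\mid k\in F\}$$
for a finite $F$. It has the same cell images as $\sigma\cup\{(x_k,y_k)\mid k\in F\}$, a finite function between $\sigma$ and $f$. Thus $g$ is not $S$-complete, and Lemma 6 applies.

(3) Every finite $\sigma$ can be effectively extended to a finite $S$-complete function $\widehat\sigma$. For each $I\in S$ and each $v\in\operatorname{rng}\sigma$, add a pair $(x,v)$ with a fresh $x\in I$. Then $\widehat\sigma(I)=\operatorname{rng}\widehat\sigma$ for all $I\in S$, which gives completeness.

The class $\mathbb C(A,S)$ is $\Pi^0_2$, being defined by finitely many inclusions between uniformly c.e. sets. So some machine decides it with oracles $X$ and $K$. Let $U$ be the set of pairs $(e,N)$ for which this machine has an accepting run on $e$ such that:

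- all queries to $X$ are answered correctly;
- all queries to $K$ answered positively belong to $K$;
- $N$ is the finite set of queries to $K$ answered negatively.

The set $U$ is $X$-c.e. Moreover, $e\in\mathbb C(A,S)$ if and only if $(e,N)\in U$ for some $N$ disjoint from $K$.

Let the program $p(e,N)$ enumerate the graph of $\varphi_e$ while searching for an element of $N\cap K$. If it finds one, it extends the finite function $\sigma$ enumerated so far to $\widehat\sigma$, and enumerates nothing more. Thus it computes $\varphi_e$ if $N\cap K=\varnothing$, and a finite $S$-complete function otherwise. Hence $\{p(e,N)\mid(e,N)\in U\}$ is an $X$-c.e. covering. Q.E.D.

For finitely many decidable preconditions, therefore, the kernel transformation gives a c.e. covering whenever one exists.

In Example 5, an oracle $X$ enumerates a covering exactly when $K'\le_T X\oplus K$. This has a consequence for verification. Take any sound proof system for local completeness whose theorems are c.e. Then some program is interval-complete at both the even and the odd integers, although no program equivalent to it can be proved complete at both in that system.

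## 4 Classes of completeness at several preconditions

### 4.1 The ascending chain condition

The next definition isolates the mutual dependence in Example 5.

**Definition 8.** A *knot* of a finite family $S$ is a pair $(R,T)$, with $\varnothing\ne R\subseteq S$ and $T\subseteq\mathbb D$, such that:

- (K1) for every $I\in S$, either $T\cap I$ is infinite or $T\cap\rho(I)=\varnothing$;
- (K2) for every $I\in R$, the set $T\cap I$ is infinite and each of its elements is spurious for some member of $R$.

The family $R$ must have at least two members, since $I\cap\partial I=\varnothing$.

To exploit a knot we need output values that behave like increasing integers do in $\mathsf{Int}$. The failure of ACC gives values that escape the closure of their predecessors. We also need each value to be recoverable from any infinite set of its successors. This can be arranged after fixing finitely many states.

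**Lemma 9.** *If $A$ is effective and fails ACC, there are a finite set $B$ and a computable increasing sequence of states $h_0,h_1,\dots$ such that:*

- *(a) $h_n\notin\rho(B\cup\{h_0,\dots,h_{n-1}\})$ for every $n$;*
- *(b) for every infinite $Z\subseteq\{h_n\mid n\in\omega\}$, the set $\rho(B\cup Z)$ contains every $h_n$.*

*Proof.* Let $c$ be the union of an infinite strictly ascending sequence of closed sets. It is closed by (E1), and hence decidable by (E3). Every finite $F\subseteq c$ lies in a member of the sequence, so $\rho(F)\subsetneq c$. Define
$$y_n=\text{the least state of }c\setminus\rho(\{y_0,\dots,y_{n-1}\}).$$
This sequence is increasing, and it is computable by (E2). So $Y=\{y_n\mid n\in\omega\}$ is decidable. Consider
$$\mathcal F=\{Z\subseteq Y\mid Z\text{ is infinite and }\rho(Z)\cap Y=Z\}.$$
We have $Y\in\mathcal F$. All members of $\mathcal F$ are decidable by (E3), so $\mathcal F$ is countable.

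By (E1), the condition $\rho(Z)\cap Y=Z$ says that $F\subseteq Z$ implies $y\in Z$, for all finite $F\subseteq Y$ and all $y\in\rho(F)\cap Y$. This defines a closed subset of the Cantor space $2^Y$. Being infinite is a $G_\delta$ condition. Thus $\mathcal F$ is $G_\delta$ in $2^Y$, and so completely metrizable [9, Theorem 3.11]. By the Baire category theorem, a non-empty countable completely metrizable space has an isolated point.

Let $H$ be an isolated point of $\mathcal F$. Choose a finite $Y_0\subseteq Y$ such that $H$ is the only member of $\mathcal F$ whose intersection with $Y_0$ is $H\cap Y_0$. We may take $Y_0$ to be an initial segment of $Y$. Put $B=H\cap Y_0$, and let $h_0,h_1,\dots$ list the decidable set $H\setminus B$ in increasing order.

All elements of $B\cup\{h_0,\dots,h_{n-1}\}$ precede $h_n$ in the sequence $(y_j)$. This proves (a).

For (b), let $Z\subseteq H\setminus B$ be infinite, and put $H'=\rho(B\cup Z)\cap Y$. Then $H'\in\mathcal F$ and $B\subseteq H'\subseteq H$. Hence $H'\cap Y_0=B$, and so $H'=H$. Q.E.D.

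**Theorem 10.** *Let $A$ be effective and fail ACC. If a finite family $S$ of decidable sets has a knot, then $\mathbb C(A,S)$ has no $\Sigma^0_2$ covering.*

*Proof.* By Theorem 7(2), it suffices to show that $S$ is not finitary. Let $(R,T)$ be a knot, and let $C_0,\dots,C_{m-1}$ be the cells that meet $T$ in an infinite set. Replacing $T$ by the union of these cells preserves (K1) and (K2), so we make this replacement.

Take $B$ and $(h_n)$ from Lemma 9, and define a partial computable $f$ with domain $T$ as follows. List $C_j$ in increasing order. Map its first $|B|$ elements onto $B$, and the remaining ones to
$$h_j,\ h_{m+j},\ h_{2m+j},\ \dots$$
Each $h_n$ then has exactly one preimage.

The function $f$ is $S$-complete. Indeed, by (K1), each $I\in S$ either satisfies $f(\rho(I))=\varnothing$ or contains some $C_j$. In the second case, Lemma 9(b) shows that $\rho(f(I))$ contains the whole range of $f$.

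By (K2), there is $x_0\in T\cap\bigcup R$ with $f(x_0)\notin B$. Suppose a finite $S$-complete $\tau\subseteq f$ is defined at $x_0$. Let $n$ be greatest with $h_n\in\tau(\bigcup R)$, and let $x$ be the unique preimage of $h_n$. By (K2), $x\in\partial J$ for some $J\in R$. Since $x\notin J$, the choice of $n$ gives
$$\tau(J)\subseteq B\cup\{h_0,\dots,h_{n-1}\}.$$
By Lemma 9(a), $\tau(x)\notin\rho(\tau(J))$, which contradicts completeness at $J$. Hence $\ker_S f$ is undefined at $x_0$. Q.E.D.

**Theorem 11.** *For an effective domain $A$, the following are equivalent.*

1. *$A$ satisfies ACC.*
2. *$\mathbb C(A,S)$ is coverable for every finite family $S$ of c.e. sets.*
3. *$\mathbb C(A,\{I,J\})$ is coverable for all decidable $I,J$.*
4. *$\mathbb C(A,\{I,J\})$ has a $\Sigma^0_2$ covering for all decidable $I,J$.*

*Proof.* (1)⇒(2). Let $f$ be $S$-complete and let $I\in S$. The closed sets $\rho(\tau(I))$, for finite $\tau\subseteq f$, form a directed family. By ACC it has a greatest member $\rho(\tau_I(I))$. This member contains $f(I)$, so it equals $\rho(f(I))$. Every finite $\tau\subseteq f$ extending $\bigcup_{I\in S}\tau_I$ therefore satisfies
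$$\tau(\partial I)\subseteq f(\partial I)\subseteq\rho(f(I))=\rho(\tau(I))\qquad\text{for all }I\in S.$$
So $S$ is finitary, and Theorem 7(1) applies.

The implications (2)⇒(3)⇒(4) are immediate.

(4)⇒(1). Suppose ACC fails. With $B$ and $(h_n)$ from Lemma 9, put
$$I=B\cup\{h_{2n}\mid n\in\omega\},\qquad J=B\cup\{h_{2n+1}\mid n\in\omega\}.$$
These sets are decidable. By Lemma 9, each $h_{2n}$ is spurious for $J$ and each $h_{2n+1}$ is spurious for $I$. Thus $(\{I,J\},\{h_n\mid n\in\omega\})$ is a knot, and Theorem 10 contradicts (4). Q.E.D.

### 4.2 Which families are coverable

Knots are the only obstruction for pairs of decidable preconditions, and for finite families of decidable preconditions in $\mathsf{Int}$.

**Theorem 12.** *Let $A$ be effective and let $I,J$ be decidable. Then $\mathbb C(A,\{I,J\})$ is coverable if and only if $A$ satisfies ACC or at least one of $I\cap\partial J$ and $J\cap\partial I$ is finite.*

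*Proof.* If both sets are infinite, their union $T$ gives a knot $(\{I,J\},T)$. In view of Theorems 7(1), 10 and 11, it remains to show that $\{I,J\}$ is finitary when one of the sets, say $E=I\cap\partial J$, is finite.

Let $f$ be complete at $I$ and $J$, and let $\sigma\subseteq f$ be finite. Put $\sigma_1=\sigma\cup f|_E$. Obtain $\sigma_2$ by adding a $J$-support of $\sigma_1$ to $\sigma_1$. Obtain $\tau$ by adding an $I$-support of $\sigma_2$ to $\sigma_2$.

Every argument of $\tau$ in $\partial I$ is an argument of $\sigma_2$, so $\tau$ is complete at $I$. The $J$-support has no argument in $\partial J$, and the arguments of the $I$-support in $\partial J$ belong to $E$. Thus every argument of $\tau$ in $\partial J$ is an argument of $\sigma_1$, and $\tau$ is complete at $J$. Q.E.D.

**Theorem 13.** *Let $S$ be a finite family of decidable subsets of $\mathbb Z$. Then $\mathbb C(\mathsf{Int},S)$ is coverable if and only if $S$ has no knot.*

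*Proof.* One direction is Theorem 10. For the other, assume that $S$ has no knot. Given an $S$-complete $f$ and a finite $\sigma\subseteq f$, we find a finite $S$-complete function between them. Theorem 7(1) then applies.

Let $S^+$ consist of the $I\in S$ with $f(I)$ unbounded above. For $I\in S\setminus S^+$, completeness implies that $f(\rho(I))$ is empty or has a maximum attained at a point of $I$. Enlarge $\sigma$ within $f$ so that it is defined at such a point whenever there is one. Do the same for minima. Choose $M\ge0$ with $\operatorname{rng}\sigma\subseteq[-M,M]$. Then, for $I\in S$,
$$x\in\rho(I)\ \text{ and }\ f(x)>M\quad\Longrightarrow\quad I\in S^+.\tag{1}$$

We claim that, for every non-empty $R\subseteq S^+$, the function $f$ is unbounded above on
$$G_R=\Big(\bigcup R\Big)\setminus\bigcup_{J\in R}\partial J .$$
Otherwise, choose an upper bound $M'\ge M$ for $f(G_R)$ and put $T=\{x\mid f(x)>M'\}$. This set meets each member of $S^+$ in an infinite set. By (1), it avoids $\rho(I)$ for every other $I\in S$. It also avoids $G_R$. So $(R,T)$ is a knot, a contradiction.

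Start with $R_0=S^+$. While $R_j\neq\varnothing$, the claim and the pigeonhole principle give a non-empty $Q_j\subseteq R_j$ such that $f$ is unbounded above on
$$G_j=\{x\in G_{R_j}\mid \{I\in R_j\mid x\in I\}=Q_j\}.$$
Put $R_{j+1}=R_j\setminus Q_j$. This partitions $S^+$ into $Q_0,\dots,Q_k$. Choose points $x_j\in G_j$, in reverse order, with
$$M<f(x_k)<\dots<f(x_0).$$
Let $U^+$ be the set of these points, which is empty if $S^+$ is. Every member of $S^+$ meets $U^+$. Moreover, for $I\in S$,
$$x_j\in\rho(I)\quad\Longrightarrow\quad x_l\in I\ \text{ for some }l\le j.\tag{2}$$
Indeed, $I\in S^+$ by (1). If $I\in R_j$, then $x_j\notin\partial I$, so $x_j\in I$. Otherwise $I\in Q_l$ for some $l<j$, and $x_l\in I$.

The same construction applied to $-f$ gives a finite set $U^-$ on which $f<-M$. Put $\tau=\sigma\cup f|_{U^+\cup U^-}$. For $I\in S$ and $x\in\rho(I)\cap\operatorname{dom}\tau$, we find $z\in I$ with $\tau(z)\ge\tau(x)$:

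- if $I\notin S^+$, take the maximizing point included in $\sigma$;
- if $I\in S^+$ and $x\notin U^+$, then $\tau(x)\le M$, and any $z\in I\cap U^+$ will do;
- if $x\in U^+$, use (2).

Symmetrically, some $z'\in I$ has $\tau(z')\le\tau(x)$. Hence $\tau(x)\in\rho(\tau(I))$, and $\tau$ is $S$-complete. Q.E.D.

*Example 14.* Adding a precondition can restore coverability. Let $I=\mathbb Z\setminus(1+3\mathbb Z)$ and $J=\mathbb Z\setminus(2+3\mathbb Z)$. By Theorem 12, $\mathbb C(\mathsf{Int},\{I,J\})$ is not coverable. However, $\{I,J,3\mathbb Z\}$ has no knot. Condition (K1) would force $T$ to contain a multiple of $3$. Such a state belongs to all three preconditions, which violates (K2).

*Example 15.* Theorem 13 does not extend to $\mathsf{Box}_2$, even for three preconditions. Put $L_k=\{k\}\times\mathbb Z$, and let $S$ consist of
$$I_1=L_1\cup L_3,\qquad I_2=L_2\cup L_4,\qquad I_3=L_1\cup L_4 .$$
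Their sets of spurious states are $L_2$, $L_3$ and $L_2\cup L_3$, respectively. In a knot, $T$ would meet $\rho(I_3)$ and hence $I_3$. By symmetry, suppose it meets $L_1$. No point of $L_1$ is spurious for a member of $S$, so $I_1,I_3\notin R$. This contradicts $|R|\ge2$, so there is no knot.

Now define, for $n\in\mathbb Z$,
$$f(1,n)=(n,0),\quad f(2,n)=(2n,2n),\quad f(3,n)=(2n+1,2n+1),\quad f(4,n)=(0,n).$$
Each $f(I_j)$ has abstraction $\mathbb Z^2$, so $f$ is $S$-complete. Let a finite $\tau\subseteq f$ be defined at $(3,0)$, and let $m\ge1$ be greatest with $(m,m)\in\tau(L_2\cup L_3)$. If $m$ is even, then $(m,m)\in\tau(\partial I_1)$, while all second coordinates in $\tau(I_1)$ are below $m$. If $m$ is odd, then $(m,m)\in\tau(\partial I_2)$, while all first coordinates in $\tau(I_2)$ are below $m$. So $\tau$ is not $S$-complete. By Theorem 7(2), $\mathbb C(\mathsf{Box}_2,S)$ is not coverable.

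## 5 Coverings of global completeness and of incompleteness

### 5.1 Computable coverings of $\mathbb C(A)$

When completeness is required at all preconditions, ACC no longer suffices.

**Theorem 16.** *The class $\mathbb C(A)$ has no $\Sigma^0_2$ covering in each of the following cases.*

1. *$A$ is effective, and infinitely many states $x$ have the same abstraction $\rho(\{x\})\ne\rho(\varnothing)$. This includes every finite effective domain with $\rho(\varnothing)=\varnothing$.*
2. *$A$ is $\mathsf{Box}_n$, $\mathsf{Oct}_n$, $\mathsf{Const}_n$ or $\mathsf{Aff}_n$, with $n\ge1$.*

*Proof.* We apply Lemma 6. In both constructions the graphs are uniformly decidable, because those of the $s_e$ are.

(1) The set of states with the given abstraction is decidable by (E2). List it in increasing order as $t_0,t_1,\dots$. Put $f_e(t_k)=t_{s_e(k)}$, let $f_e$ be the identity on all other states, and let $\sigma=\{(t_0,t_0)\}$.

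If $e\in\mathrm{Inf}$, then $\rho(\{f_e(x)\})=\rho(\{x\})$ for all $x$. Hence $\rho(f_e(Z))=\rho(Z)$ for all $Z$, and $f_e$ is globally complete.

Now let $g\supseteq\sigma$ be globally complete. Since $t_0\in\rho(\{t_k\})$, we have $t_0\in\rho(g(\{t_k\}))$. As $t_0\notin\rho(\varnothing)$, the function $g$ is defined at every $t_k$. Thus $g\not\subseteq f_e$ when $e\notin\mathrm{Inf}$.

(2) Extend $s_e$ to the negative integers by $s_e(k)=k$. Put $u=(1,0,\dots,0)$, $f_e(x)=s_e(x_1)\,u$, and $\sigma=\{(-u,-u),(0,0)\}$. Let $e\in\mathrm{Inf}$, so that $s_e$ is total and strictly increasing, and let $x\in\rho(Z)$.

- For boxes and octagons, there are $z,z'\in Z$ with $z_1\le x_1\le z'_1$. Then $f_e(x)$ is an integer point of the segment joining $f_e(z)$ and $f_e(z')$.
- For constants and affine equalities, either some point of $Z$ has first coordinate $x_1$, or two points of $Z$ have different first coordinates. Accordingly, $f_e(x)\in f_e(Z)$ or $\rho(f_e(Z))=\mathbb Zu$.

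In each case $f_e(x)\in\rho(f_e(Z))$, so $f_e$ is globally complete.

In all four domains, $\{-u\}$ is closed and $0\in\rho(\{-u,ku\})$ for $k\ge0$. A globally complete $g\supseteq\sigma$ must therefore be defined at every such $ku$. Again, $g\not\subseteq f_e$ when $e\notin\mathrm{Inf}$. Q.E.D.

For congruences, the globally complete functions are rigid enough to be listed.

**Proposition 17.** *The class $\mathbb C(\mathsf{Cong})$ is coverable. The globally complete functions are exactly:*

1. *the affine maps $x\mapsto px+q$ with $p,q\in\mathbb Z$;*
2. *the total functions of period $2$;*
3. *the total functions that repeat a block $v,\,v+d,\,v,\,v-d$;*
4. *the functions that are undefined on one class $a+m\mathbb Z$, $m\geq0$, and constant elsewhere.*

*Proof.* Let $f$ be globally complete, and let $U$ be the set where it is undefined. Completeness at $U$, which holds by Lemma 3(3), shows that $U$ is closed. If $a\in U$, completeness at $\{a,a+1\}$, whose abstraction is $\mathbb Z$, shows that $f$ takes at most one value. This is case 4.

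Suppose $f$ is total, and put $d_x=f(x+1)-f(x)$. Completeness at $\{x,x+1\}$ gives $f(\mathbb Z)\subseteq f(x)+d_x\mathbb Z$. So the numbers $d_x$ divide one another and have a common absolute value $d$. If they are all equal, we are in case 1.

Otherwise, $f(a)=f(a+2)=v$ for some $a$ and $v$. Completeness at $\{a,a+2\}$ makes $f$ constant on $a+2\mathbb Z$. On the other parity class, its values lie in $\{v-d,v+d\}$. If two successive values on that class agree, the same argument makes $f$ constant there, which is case 2. If not, they alternate, which is case 3.

For the converse we use the inverse-image test for completeness (cf. [6]). Suppose $U\cup f^{-1}(c)$ is closed for every closed $c$. For $c=\rho(f(Z))$, this set contains $Z$ and hence $\rho(Z)$, so $f$ is complete at $Z$. The test is immediate in cases 1, 2 and 4. In case 3, a congruence class containing $v$ and one of $v\pm d$ contains all three. So every inverse image is empty or a class modulo $1$, $2$ or $4$.

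Each of the four families is given effectively by finitely many integer parameters, which yields a c.e. covering. Q.E.D.

### 5.2 Computable coverings of $\overline{\mathbb C(A,I)}$

Incompleteness needs only one witness. We can guess that witness, and withhold the outputs that would justify it.

**Theorem 18.** *Let $A$ be effective with $\rho(\varnothing)\ne\mathbb D$, and let $I$ be c.e. The complement $\overline{\mathbb C(A,I)}$ is coverable if and only if $I$ is decidable or no finite set has abstraction $\mathbb D$.*

*Proof.* (⇐) If $I$ is decidable, put $I_t=I$ for all $t$, and let $a$ range over $\partial I$. Otherwise, let $(I_t)$ be an effective increasing sequence of finite sets with $I_0=\varnothing$ and union $I$, and let $a$ range over $\rho(I)$. In both cases, let $b$ range over $\mathbb D\setminus\rho(\varnothing)$ and $e$ over all programs. These parameter sets are decidable. Put
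$$\tau_t=\{(a,b)\}\cup\{(x,y)\in\varphi_{e,t}\mid x\ne a\}.$$
The program $q(e,a,b)$ enumerates its graph in stages. At stage $t$ it tests whether $b\notin\rho(\tau_t(I_t))$, and enumerates $\tau_t$ if so. The test succeeds at stage $0$.

If all tests succeed, the program computes $g=\bigcup_t\tau_t$. By (E1), $g(a)=b\notin\rho(g(I))$, so $g$ is incomplete at $I$.

If $I$ is decidable, the program stops enumerating at the first failed test. The last successful test shows that the resulting function is incomplete at $I$.

If $I$ is undecidable, then by hypothesis no finite set has abstraction $\mathbb D$. At the first failed test the program abandons $\varphi_e$ and repeats the following steps, where $\tau$ is the function enumerated so far:

1. Find the least $x\in\rho(I)\setminus\operatorname{dom}\tau$ and the least $y\notin\rho(\operatorname{rng}\tau)$.
2. Enumerate $(x,y)$.
3. Wait until $x$ appears in $I$.

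The set $\partial I$ is infinite, since $\rho(I)$ is decidable and $I$ is not. So the loop eventually chooses some $x\in\partial I$ and waits forever. The last value $y$ lies outside the closure of all other values, so the resulting function is incomplete at $I$.

Thus every $q(e,a,b)$ belongs to $\overline{\mathbb C(A,I)}$. Conversely, if $\varphi_e$ is incomplete at $I$, choose $a\in\partial I$ with $b=\varphi_e(a)\notin\rho(\varphi_e(I))$. Then all tests succeed, and $q(e,a,b)$ computes $\varphi_e$.

(⇒) Suppose $I$ is undecidable and some finite set has abstraction $\mathbb D$. A minimal such set is non-empty, so we can write it as $F\cup\{b\}$ with $b\notin\rho(F)$. Since $I$ is infinite, there is a finite $\sigma$ with $\operatorname{dom}\sigma\subseteq I$ and range $F$. For any covering $\mathcal P$ of $\overline{\mathbb C(A,I)}$ and any $x\in\rho(I)$, we claim that
$$x\notin I\iff\exists p\in\mathcal P.\ \sigma\cup\{(x,b)\}\subseteq\varphi_p .$$
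If $x\notin I$, the function $\sigma\cup\{(x,b)\}$ is itself incomplete at $I$, so some member of $\mathcal P$ computes it. If $x\in I$, every function $g\supseteq\sigma\cup\{(x,b)\}$ satisfies $\rho(g(I))=\mathbb D$, and so is complete at $I$. This proves the claim.

If $\mathcal P$ were c.e., then $\partial I$ would be c.e. Since $\rho(I)$ is decidable, $I$ would be decidable, a contradiction. Q.E.D.

**Corollary 19.** *For every effective $A$, the class $\overline{\mathbb C(A)}$ is coverable. So is $\overline{\mathbb C(A,S)}$ for every finite family $S$ of decidable sets.*

*Proof.* If $\rho(\varnothing)=\mathbb D$, both classes are empty. Otherwise, the second is a finite union of classes that are coverable by Theorem 18. By Lemma 3(3), the first is the union of the classes $\overline{\mathbb C(A,F)}$ over all finite $F$. By (E2), the construction for decidable preconditions is uniform in a list of the elements of $F$. Q.E.D.

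## 6 Conclusion

For effective domains, the covering theorem of [2] extends to all finite families of c.e. preconditions exactly when the ascending chain condition holds. When it fails, two decidable preconditions already exclude every $\Sigma^0_2$ covering. For finite families of decidable preconditions, the obstruction is always a complete computable function with an input–output pair that belongs to no finite complete subfunction. Incompleteness at decidable preconditions can always be covered.

Three questions remain open. Example 15 shows that an explicit criterion for boxes needs more than knots, and we do not have one. We have not characterized the domains whose global completeness class is coverable. Finally, the proof of Theorem 7(2) moves arguments within decidable cells, and we do not know whether being finitary is also necessary for coverability when the preconditions are only c.e.
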